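# Kernel-based testing of joint independence for unobserved noise variables: optimal rates and asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to test whether the noise variables of a nonparametric additive noise model on a given graph are jointly independent. Dependence is measured by the square root of the $d$-variable Hilbert-Schmidt independence criterion ($d$HSIC) with Gaussian kernels. The variables are bounded, and those without children may be functional. The vectors of parents have bounded densities and maximal dimension $p$, and the regression functions are $s$-Hölder. For transitive graphs, which include cause-effect pairs and causal orderings, the minimax separation rate is $n^{-1/2}$ if $s>p/4$ and $n^{-2s/p}$ if $s<p/4$. In contrast, the measure itself can be estimated at rate $n^{-1/2}$ only if $s\ge p/2$. For a chain of three $p$-dimensional variables, testing at rate $n^{-1/2}$ is possible if and only if $s\ge p/2$. Strictly above these testing thresholds, the optimal rate is attained by a randomized statistic which is asymptotically standard normal, uniformly over the null hypothesis.

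## 1. INTRODUCTION

Causal inference is one of the main reasons for testing joint rather than pairwise independence. An additive noise model states that each variable is a function of its parents plus a noise, and that the noises are jointly independent (Peters et al. (2014)). Pfister et al. (2018) introduced $d$HSIC and used it to check such models. With the same application among their motivations, Manfoumbi Djonguet and Nkiet (2022) built a $d$HSIC test with a normal limit for variables that may be functional. Other kernel independence tests with normal limits are due to Shekhar et al. (2023) and Laumann et al. (2026).

These limit theorems concern observed variables, whereas noise variables have to be replaced by regression residuals. Mooij et al. (2016) proved that HSIC remains consistent after this replacement. Sen and Sen (2014) showed that its null distribution changes, even in a linear model. Sample splitting is discussed by Pfister et al. (2018), and a residual bootstrap by Chakraborty and Zhang (2019). For one nonparametric equation, Einmahl and Van Keilegom (2008) and Neumeyer (2009) gave tests under differentiability conditions, and Wornbard et al. (2026) proposed a one-step corrected kernel statistic. First-order corrections usually require a regression error $o(n^{-1/4})$. For an $s$-Hölder function of $p$ variables this means $s>p/2$. To our knowledge, it was not known how much smoothness is necessary, nor what can be detected with less.

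In this paper we answer both questions for transitive graphs, apart from a logarithmic factor at the critical value. We assume bounded variables and parents with bounded densities. These densities need not be smooth or bounded away from zero. The rate $n^{-1/2}$ is attainable as soon as $s>p/4$, and below this value the optimal rate is $n^{-2s/p}$. We also show that the dependence measure has no uniformly $\sqrt n$-consistent estimator when $s<p/2$. Our test therefore combines an estimator with a second statistic that bounds its bias. The bias is small under the null hypothesis, so a large value of this bound is itself a reason to reject. Finally, the graph matters: for a chain of three variables, the threshold moves from $p/4$ to $p/2$.

The value $p/4$ is familiar from quadratic functionals and variance estimation (Bickel and Ritov (1988), Robins et al. (2009), Shen et al. (2020)) and from heteroskedasticity testing (Kotekal and Kundu (2025)). Here the whole joint law of the noises is involved. We borrow several ideas:

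- independent undersmoothed regressions, from Newey and Robins (2018);
- estimation of the size of a bias, from Robins and van der Vaart (2006);
- bases of maximal volume, from Awerbuch and Kleinberg (2008), analysed by a counting argument in the manner of Clarkson and Shor (1989);
- studentization along an estimated direction, from Shekhar et al. (2023).

Section 2 describes the model. Section 3 gives the statistic and its asymptotic normality, and Section 4 the minimax rates. The proofs are in Section 5.

## 2. $d$HSIC AND JOINT INDEPENDENCE OF THE NOISES

Let $\mathcal G$ be a directed acyclic graph on $\{1,\dots,d\}$ with at least one edge. Let $X=(X^{(1)},\dots,X^{(d)})$ take values in a product $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$ of nonzero separable Hilbert spaces. Denote by $Z^{(\ell)}$ the vector of the parents of $X^{(\ell)}$, and put

$$f_\ell(z)=\mathbb E\big(X^{(\ell)}\mid Z^{(\ell)}=z\big),\qquad \varepsilon^{(\ell)}=X^{(\ell)}-f_\ell(Z^{(\ell)}).$$

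For a node without parents, $f_\ell$ is the mean.

Let $\mathbb I=[-1/2,1/2]$, $s>0$ and $\underline s=\lceil s\rceil-1$. A Hilbert-valued function on a cube belongs to $C^s(M)$ if its partial derivatives of orders $0,\dots,\underline s$ are bounded by $M$, and those of order $\underline s$ are Hölder with exponent $s-\underline s$ and constant $M$. We make the following assumptions.

$(\mathscr A_1)$: If $\ell$ has a child, then $\mathcal X_\ell$ is Euclidean and the coordinates of $X^{(\ell)}$ lie in $\mathbb I$. Otherwise $\|X^{(\ell)}\|\le M$.

$(\mathscr A_2)$: If $\ell$ has parents, then $Z^{(\ell)}$ has a Lebesgue density bounded by $M$.

$(\mathscr A_3)$: If $\ell$ has parents, then $f_\ell$ has a version in $C^s(M)$.

We denote by $p$ the largest dimension of the $Z^{(\ell)}$, and by $\mathcal P$ the set of laws of $X$ satisfying $(\mathscr A_1)$ to $(\mathscr A_3)$. For the lower bounds, $M$ is assumed larger than a constant depending only on $s$.

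Let $K_\ell(x,y)=\exp(-\|x-y\|^2/2)$ on $\mathcal X_\ell$, with reproducing kernel Hilbert space $\mathcal H_\ell$. Let $K$ be the product kernel, with space $\mathcal H=\bigotimes_\ell\mathcal H_\ell$. For $\varepsilon=(\varepsilon^{(1)},\dots,\varepsilon^{(d)})$, put

$$\Delta=\mathbb EK(\varepsilon,\cdot)-\bigotimes_{\ell=1}^d\mathbb EK_\ell(\varepsilon^{(\ell)},\cdot),\qquad \rho(P)=\|\Delta\|_{\mathcal H}=d\mathrm{HSIC}(\varepsilon)^{1/2}.$$

The Gaussian kernel $K$ is characteristic (Wynne and Duncan (2022)). Hence $\rho(P)=0$ exactly when the noises are jointly independent, that is, when $X$ follows an additive noise model on $\mathcal G$. This is the hypothesis $\mathscr H_0$, and $\mathcal P_0\subset\mathcal P$ is the corresponding set of laws. We observe $n$ independent copies of $X$.

The graph is *transitive* if $\ell_1\to\ell_2\to\ell_3$ implies $\ell_1\to\ell_3$. Examples are a cause-effect pair, several functional responses to common causes, and the complete graph associated with a causal ordering.

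Throughout, $c$ and $C$ are positive constants which do not depend on $n$ or on $P\in\mathcal P$.

## 3. MODIFIED ESTIMATOR AND ASYMPTOTIC NORMALITY

We complete each $Z^{(\ell)}$ with independent uniform coordinates, so that it takes values in $\mathbb I^p$. This does not change the noises. An observation $O$ consists of $X$ and these coordinates. We still write $P$ for its law, $PF=\int F\,dP$, and $\|\cdot\|_q$ for the norm of $L^q(P)$.

**An interpolation operator.** Fix $\ell$, write $Z=Z^{(\ell)}$, and let $v(z)\in\mathbb R^D$ be the vector of monomials of degree at most $\underline s$. A *Poisson sample of size* $m\ge1$ is a Poisson$(m)$ number of independent observations $O_i$. Let $\mathcal Q_k$ be the partition of $\mathbb I^p$ into dyadic cubes of side $2^{-k}$. We use the levels $k\ge0$ such that $2^{kp}\le m$.

For each such cube $Q$, consider the sets of indices $i$ with $Z_i\in Q$ whose vectors $v(Z_i)$ are linearly independent. Among those of largest cardinality, let $J_Q$ be one with the largest Gram determinant. Ties are broken by a fixed rule depending only on the points $Z_i\in Q$. A point $z\in Q$ is *covered in* $Q$ if

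$$v(z)=\sum_{i\in J_Q}w_{Q,i}(z)\,v(Z_i)\quad\text{with all }|w_{Q,i}(z)|\le1 .$$

Let $V_Q$ be the set of points for which $Q$ is the smallest cube in which they are covered. For a Hilbert-valued function $F$ of the observation, put

$$I_\ell F(z)=\sum_Q\mathbf 1_{V_Q}(z)\sum_{i\in J_Q}w_{Q,i}(z)F(O_i).\tag{1}$$

We regard $I_\ell F$ as a function of the observation through $Z^{(\ell)}$.

**Division of the sample.** Let $a=\min(s,0.26\,p)$; the number $0.26$ is just a convenient one slightly above $1/4$. Let $b=1$ or $b=\lceil\log^5n\rceil$, and put $m=\lfloor n/(10b)\rfloor$ and $N=\lceil m^{2a/(2a+p)}\rceil$.

A preliminary estimator $\widetilde f$ of $f=(f_\ell(Z^{(\ell)}))_\ell$ is the average of $N$ copies of $(I_\ell X^{(\ell)})_\ell$, built from independent Poisson samples of size $m/N$. We then form $2b$ further independent *blocks*. A block contains:

- three independent Poisson samples of size $m$, which give operators $I^1_\ell,I^2_\ell,I^3_\ell$;
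- $m$ more observations, with empirical measure $\mathbb P_m$.

The expected number of observations used is at most $0.9n$, and more than $n$ are needed with probability at most $e^{-cn}$. In that case all statistics are set to zero. This event affects none of the theorems, so we analyse the statistics as if the supply of observations were unlimited.

**The estimator.** Put

$$\Phi(x)=\big(K(x,\cdot),K_1(x^{(1)},\cdot),\dots,K_d(x^{(d)},\cdot)\big),\qquad\theta=\mathbb E\Phi(\varepsilon).$$

Then $\Delta=\Lambda(\theta)$, where $\Lambda(\theta_0,\dots,\theta_d)=\theta_0-\theta_1\otimes\dots\otimes\theta_d$. For $x$ in a Hilbert space, let $\psi(x)$ be the square-summable sequence of tensors

$$\psi_k(x)=e^{-\|x\|^2/2}\,2^{k/2}x^{\otimes k}/\sqrt{k!},\qquad k\ge0.$$

The map $\Psi(x)=(\psi(x),\psi(x^{(1)}),\dots,\psi(x^{(d)}))$ takes values in a Hilbert space $\mathcal F$. Lemma 1 gives bounded bilinear maps $T_\ell$ such that

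$$\Phi'(x)u=\sum_{\ell=1}^dT_\ell\big(\Psi(x),u^{(\ell)}\big).\tag{2}$$

In each block, define the following functions of the observation:

$$R=X-\widetilde f,\qquad\widehat\delta_i=(I^i_\ell X^{(\ell)})_\ell-\widetilde f\quad(i=1,2),\qquad A=\Psi(R)-\Psi'(R)\widehat\delta_1 .$$

The naive estimator of $\theta$ is $\mathbb P_m\Phi(R)$. We replace it by

$$\widehat\theta=\mathbb P_m\Big[\Phi(R)-\Phi'(R)\widehat\delta_1+\tfrac12\Phi''(R)(\widehat\delta_1,\widehat\delta_2)-\sum_{\ell=1}^dT_\ell\big(I^3_\ell A,\;X^{(\ell)}-I^2_\ell X^{(\ell)}\big)\Big].\tag{3}$$

The value of $\Lambda(\widehat\theta)$ in block $i$ is denoted by $\widehat\Delta_i$.

**A bound for its bias.** For a real function $g$ of $Z^{(\ell)}$, put

$$\widehat\nu_\ell(g)=\mathbb P_m\big[(A-I^3_\ell A)(g-I^2_\ell g)\big],\tag{4}$$

and let $\widehat\nu_{\ell,1},\widehat\nu_{\ell,2}$ be the versions from the first two blocks. Let $(\chi_{j\lambda})_\lambda$ be the Legendre basis, orthonormal for Lebesgue measure, of the piecewise polynomials of degree at most $\underline s$ on $\mathcal Q_j$. Let $j_0$ and $j_1$ be the largest integers with $2^{j_0p}\le m^{1/3}$ and $2^{j_1p}\le m^2$. We set

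$$\widehat B_{\ell j}=\Big|\sum_\lambda\big\langle\widehat\nu_{\ell,1}(\chi_{j\lambda}),\widehat\nu_{\ell,2}(\chi_{j\lambda})\big\rangle\Big|^{1/2},\qquad\widehat B=\sum_{\ell=1}^d\sum_{j_0<j\le j_1}2^{-ja}\widehat B_{\ell j}.$$

Finally, put $\overline\Delta=\mathbb E(\widehat\Delta_1\mid\widetilde f)$ and

$$r_m=\begin{cases}m^{-2s/p}&\text{if }s<p/4,\\ m^{-1/2}\log m&\text{if }s=p/4,\\ m^{-1/2-(a/p-1/4)/3}&\text{if }s>p/4.\end{cases}$$

**Proposition 1.** *Assume that $(\mathscr A_1)$ to $(\mathscr A_3)$ hold. Then, for $n$ large:*

*(i) $\mathbb E\big(\|\widehat\Delta_1-\overline\Delta\|^4\mid\widetilde f\big)\le Cm^{-2}$;*

*(ii) $\mathbb E\|\overline\Delta-\Delta\|\le C\big(r_m+m^{-\min(s/p,\,2/3)}\big)$;*

*(iii) $\|\overline\Delta-\Delta\|\le C\widehat B+W$, where $W\ge0$ and $\mathbb EW\le Cr_m$;*

*(iv) if $\mathcal G$ is transitive and $\mathscr H_0$ holds, then $\mathbb E\widehat B\le Cr_m$.*

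Put $\widehat B_{\mathcal G}=\widehat B$ if $\mathcal G$ is transitive, and $\widehat B_{\mathcal G}=0$ otherwise. Take $b=\lceil\log^5n\rceil$. Let $\widetilde\Delta$ be the average of $\widehat\Delta_1,\dots,\widehat\Delta_b$, and $\widehat u=\widetilde\Delta/\|\widetilde\Delta\|$, with $0/0=0$. With independent standard normal variables $\zeta_i$, set

$$\xi_i=\langle\widehat u,\widehat\Delta_{b+i}\rangle+\frac{\zeta_i}{\sqrt m\,\log n},\qquad i=1,\dots,b.$$

The second term prevents degeneracy, as the weights do in Manfoumbi Djonguet and Nkiet (2022). Let $\overline\xi$ and $\widehat\sigma^2$ be the empirical mean and variance of the $\xi_i$. The test statistic is

$$\mathbb T_n=\sqrt b\,\big(\overline\xi+\widehat B_{\mathcal G}\big)/\widehat\sigma .$$

**Theorem 1.** *Assume that $\mathcal G$ is transitive and $s>p/4$, or that $\mathcal G$ is arbitrary and $s>p/2$. Then, as $n\to+\infty$:*

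*(i) $\mathbb T_n\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1)$ uniformly over $\mathcal P_0$;*

*(ii) $\mathbb T_n\to+\infty$ in probability under every sequence $P_n\in\mathcal P$ such that $\sqrt n\,\rho(P_n)\to+\infty$.*

Thus $\mathscr H_0$ is rejected at asymptotic level $\alpha$ when $\mathbb T_n$ exceeds the normal quantile of order $1-\alpha$. The test uses a lower bound for $s$, but not $M$. The construction is designed for asymptotic purposes, and we make no claim about small samples.

## 4. MINIMAX RATES

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The minimax separation $\rho_n^*$ is the infimum of the $r>0$ for which some test, possibly randomized, has level at most $\alpha$ on $\mathcal P_0$ and power at least $1-\beta$ on $\{P\in\mathcal P:\rho(P)\ge r\}$.

**Theorem 2.** *If $\mathcal G$ is transitive, then*

$$\rho_n^*\asymp\begin{cases}n^{-1/2}&\text{if }s>p/4,\\ n^{-2s/p}&\text{if }s<p/4.\end{cases}$$

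*For $s=p/4$ and $n$ large, $cn^{-1/2}\le\rho_n^*\le Cn^{-1/2}\log n$.*

For a pair of real variables, for instance, any Hölder exponent above $1/4$ gives the parametric rate. The next theorem shows that transitivity cannot be dropped.

**Theorem 3.** *For every $\mathcal G$ and $n$ large,*

$$c\big(n^{-1/2}+n^{-2s/p}\big)\le\rho_n^*\le C\big(n^{-1/2}+n^{-s/p}\big).$$

*If $\ell_1\to\ell_2\to\ell_3$, there is no edge $\ell_1\to\ell_3$, and $p'=\dim\mathcal X_{\ell_2}$, then also*

$$\rho_n^*\ge c\,n^{-2s/(2s+p')}.$$

*In particular, for a chain of three $p$-dimensional variables, $\rho_n^*\asymp n^{-1/2}$ if and only if $s\ge p/2$.*

Theorem 2 could not have been obtained by estimating $\Delta$ uniformly well.

**Proposition 2.** *For every $\mathcal G$ and $n$ large,*

$$c\,n^{-2s/(2s+p)}\le\inf_{\widehat\rho}\sup_{P\in\mathcal P}\mathbb E|\widehat\rho-\rho(P)|\le C\big(n^{-1/2}+n^{-s/p}\big).$$

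*Hence this risk is $O(n^{-1/2})$ if and only if $s\ge p/2$.*

**Remark 1.** Transitivity is used only to prove that, under $\mathscr H_0$, the functions $z\mapsto\mathbb E(\Psi(\varepsilon)\mid Z^{(\ell)}=z)$ belong to $C^s(C)$. The upper bounds of Theorem 2 therefore hold on any graph for null laws having this property. We do not determine the exact rate for non-transitive graphs when $s<p/2$, nor the logarithmic factor at $s=p/4$.

## 5. PROOFS

### 5.1. PRELIMINARY RESULTS

**Lemma 1.** *The maps $\Phi$ and $\Psi$ have derivatives of all orders, bounded on bounded sets, and (2) holds for some bounded bilinear maps $T_\ell$.*

*Proof.* The space of the Gaussian kernel is isometric to the space of square-summable sequences of symmetric tensors, with $K(x,\cdot)$ corresponding to $(2^{-k/2}\psi_k(x))_k$. Up to the factor $e^{-\|x\|^2/2}$, this map and $\psi$ are power series of infinite radius. This gives the first claim.

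The $k$-th component of the derivative of $K(x,\cdot)$ in the direction $u$ is

$$\sqrt k\,2^{-(k-1)/2}\,\mathrm{Sym}\big(\psi_{k-1}(x)\otimes u\big)-\sqrt{k+1}\,2^{-(k+1)/2}\,\psi_{k+1}(x)[u],$$

where $[u]$ denotes contraction with $u$. The coefficients are bounded, so this defines a bounded bilinear function of $(\psi(x),u)$. Apply this to $K$ and to each $K_\ell$. $\square$

In the next two lemmas we fix $\ell$ and drop it from the notation. Let $\pi_Q=P(Z\in V_Q)$, which is a function of the Poisson sample, and let $\pi_\infty=1-\sum_Q\pi_Q$.

**Lemma 2.** *For every $r>0$ and every $Q$, $\mathbb E\pi_Q^r\le C_rm^{-r}$. Moreover, $\mathbb E\pi_\infty\le D/m$.*

*Proof.* It suffices to treat integer $r$. Let $U_Q$ be the set of points of $Q$ which are not covered in $Q$. Adding a point $z\in U_Q$ to the sample increases either the rank or the maximal Gram determinant. Indeed, if $v(z)$ lies in the span and $|w_{Q,i}(z)|>1$, exchanging $Z_i$ for $z$ multiplies the determinant by $w_{Q,i}(z)^2$. Hence, after any nonempty set of points of $U_Q$ is added, the new set $J_Q$ contains one of them.

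In a given configuration, consider the sets of $r$ points of $Q$ none of which is covered in $Q$ once all $r$ have been removed. Each such set can be obtained by $r$ successive removals of a point of the current $J_Q$. So there are at most $D^r$ of them. The multivariate Mecke formula (Last and Penrose (2017), Theorem 4.4) identifies the expected number of such ordered $r$-tuples with $m^r\,\mathbb E[P(Z\in U_Q)^r]$. Thus

$$\mathbb E\big[P(Z\in U_Q)^r\big]\le r!\,D^rm^{-r}.$$

At the finest level, $\pi_Q\le P(Z\in Q)\le C/m$ by $(\mathscr A_2)$. At the other levels, $V_Q$ is contained in the union of the sets $U_{Q'}$ over the $2^p$ children $Q'$ of $Q$. Finally, $\pi_\infty\le P(Z\in U_{\mathbb I^p})$. $\square$

Let $SF(z)=\mathbb E\,IF(z)$. The weights in (1) depend only on the $Z_i$, so $SF=S\,\mathbb E(F\mid Z)$. Both $IF$ and $SF$ are bounded by $D\sup\|F\|$. By Mecke's formula,

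$$SF(z)=\int\kappa(z,Z(o))F(o)\,dP(o),$$

where $\kappa(z,z')$ is $m$ times the expected weight at $z$ of a sample point added at $z'$. Put $S^*G(z')=P[\kappa(Z,z')G]$.

**Lemma 3.** *The following bounds hold, with constants depending on the exponents.*

*(a) If $F\in C^s(C)$ is a function of $Z$, $q\ge1$, $0\le u\le s$ and $qu<p$, then $\|F-SF\|_q\le Cm^{-u/p}$.*

*(b) If $1\le q'<q<\infty$, then $\mathbb E\|IF\|_{q'}^{q'}\le C\|F\|_q^{q'}$ and $\|SF\|_{q'}+\|S^*F\|_{q'}\le C\|F\|_q$.*

*(c) If $g=\sum_\lambda u_\lambda\chi_{j\lambda}$ has Hilbert-valued coefficients with $\sum\|u_\lambda\|^2\le1$, and $1\le q<2$, then*

$$\|g-Sg\|_q\le C\min(1,2^{jp}/m)^{1/q}.$$

*(d) Let $G$ be an operator-valued function of the observation, and $L=P[G\,(IF-SF)]$. For $q>2$,*

$$(\mathbb E\|L\|^4)^{1/2}\le\frac Cm\|G\|_q^2\|F\|_\infty^2,\qquad\mathbb E\|L\|^2\le\frac Cm\|G\|_\infty^2\|F\|_4^2 .$$

*Proof.* Put $\eta_k=2^{kp}/m$. Every positive power of $\eta_k$ has a bounded sum over the levels in use.

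(a) On $V_Q$ the weights reproduce polynomials of degree $\underline s$. For $Q\in\mathcal Q_k$, Taylor's formula then gives $\|F-IF\|\le C2^{-ku}$ on $V_Q$. By Jensen's inequality and Lemma 2,

$$\|F-SF\|_q^q\le\frac Cm\sum_k2^{k(p-qu)}\le Cm^{-qu/p}.$$

(b) By Hölder's inequality and Lemma 2, for $t>0$ and $0<q'<q$,

$$\mathbb E\sum_{Q\in\mathcal Q_k}\sum_{i\in J_Q}\pi_Q^t\|F(O_i)\|^{q'}\le Cm^{-t}2^{kp(1-q'/q)}\big(m\|F\|_q^q\big)^{q'/q}=Cm^{1-t}\eta_k^{1-q'/q}\|F\|_q^{q'}.\tag{5}$$

Taking $t=1$ and summing over $k$ gives the bound for $I$, hence for $S$. The argument uses only the absolute values of the weights, so it also applies to the kernel $|\kappa|$. The bound for $S^*$ follows by duality.

(c) If $2^{jp}>m$, use (b) and $\|g\|_2^2\le M$. Otherwise, $g=Ig$ on every $V_Q$ of level at least $j$. On the other sets $V_Q$ we have $\|g-Ig\|\le(D+1)\sup_Q\|g\|$, and outside all of them $Ig=0$. For $k\le j$, one has $\sum_{Q\in\mathcal Q_k}\sup_Q\|g\|^2\le C2^{jp}$. Therefore

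$$\|g-Sg\|_q^q\le\frac Cm\sum_{k\le j}\sum_{Q\in\mathcal Q_k}\sup_Q\|g\|^q\le\frac Cm\sum_{k\le j}2^{kp(1-q/2)}2^{jpq/2}\le\frac{C2^{jp}}m .$$

(d) Write $L=\sum_Q(L_Q-\mathbb EL_Q)$, with $L_Q=P[\mathbf 1_{V_Q}G\,IF]$. The variable $L_Q$ depends only on the observations with $Z_i\in Q$. So the $L_Q$ of one level are independent. By Hölder's inequality,

$$\|L_Q\|\le D\|F\|_\infty\,\pi_Q^{1-1/q}\big(P[\mathbf 1_Q\|G\|^q]\big)^{1/q}.$$

Lemma 2 and a second use of Hölder's inequality give

$$\sum_{Q\in\mathcal Q_k}(\mathbb E\|L_Q\|^4)^{1/2}\le\frac Cm\,\eta_k^{1-2/q}\|G\|_q^2\|F\|_\infty^2 .$$

Independent centered Hilbert-valued variables satisfy $\mathbb E\|\sum Y_i\|^4\le3\big(\sum(\mathbb E\|Y_i\|^4)^{1/2}\big)^2$. Minkowski's inequality over $k$ then gives the first bound. For the second, (5) with $t=q'=2$ and $q=4$ gives

$$\sum_{Q\in\mathcal Q_k}\mathbb E\|L_Q\|^2\le\frac Cm\,\eta_k^{1/2}\|G\|_\infty^2\|F\|_4^2,$$

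and we sum over $k$ in the same way. $\square$

From now on, $S_\ell$ corresponds to the size $m$. Put

$$\delta=f-\widetilde f,\qquad e=(e_\ell)_\ell=(f_\ell-S_\ell f_\ell)_\ell,\qquad\overline A=\Psi(R)-\Psi'(R)(\delta-e).$$

These functions, and all those appearing in (3), are bounded by a constant. Given $\widetilde f$, the mean of $\widehat\delta_i$ is $\delta-e$ and the mean of $A$ is $\overline A$. The mean of $\widehat\nu_\ell(g)$ is

$$\nu_\ell(g)=P\big[(\overline A-S_\ell\overline A)(g-S_\ell g)\big].$$

Define $B_{\ell j}=\big(\sum_\lambda\|\nu_\ell(\chi_{j\lambda})\|^2\big)^{1/2}$ and $B=\sum_\ell\sum_{j_0<j\le j_1}2^{-ja}B_{\ell j}$.

**Lemma 4.** *For every $P\in\mathcal P$, $\mathbb E|\widehat B-B|\le Cr_m$.*

*Proof.* We work conditionally on $\widetilde f$. We allow $g$ in (4) to be real or $\mathcal F$-valued; in the second case the product is the inner product. We first show that

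$$\mathbb E\|\widehat\nu_\ell(g)-\nu_\ell(g)\|^2\le C\|g\|_4^2/m.\tag{6}$$

Pass from $\widehat\nu_\ell(g)$ to $\nu_\ell(g)$ by four replacements. Each is analysed conditionally on the samples not yet replaced.

1. Replace $\mathbb P_m$ by $P$. The mean square change is at most $Cm^{-1}\mathbb E\|g-I_\ell^2g\|_2^2$, and Lemma 3(b) applies.
2. Replace $I^2_\ell$ by $S_\ell$. Since $A-I^3_\ell A$ is bounded, the second bound of Lemma 3(d) applies.
3. Replace $I^3_\ell$ by $S_\ell$. The function $G=g-S_\ell g$ satisfies $\|G\|_3\le C\|g\|_4$, so the first bound of Lemma 3(d) applies.
4. What remains is $P[A\,(G-S_\ell^*G)]$. It is affine in the functions $I^1_{\ell'}X^{(\ell')}$, with coefficients of $L^{5/2}$ norm at most $C\|g\|_4$. Replace each $I^1_{\ell'}$ by $S_{\ell'}$, using the same bound.

This proves (6).

Now fix $j$. Let $Y_\lambda=\widehat\nu_\ell(\chi_{j\lambda})-\nu_\ell(\chi_{j\lambda})$ and $t_\lambda=\mathbb E\|Y_\lambda\|^2$, and let $\Gamma$ be the covariance operator of $(Y_\lambda)_\lambda$. By $(\mathscr A_2)$,

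$$\Big\|\sum_\lambda u_\lambda\chi_{j\lambda}\Big\|_4^4\le C2^{jp}\sum_\lambda\|u_\lambda\|^4.$$

With $\omega=C2^{jp/2}/m$, inequality (6) therefore gives

$$\langle\Gamma u,u\rangle\le\omega\Big(\sum_\lambda\|u_\lambda\|^4\Big)^{1/2}.\tag{7}$$

Apply (6) also to $g=\sum\pm t_\lambda^{1/2}\chi_{j\lambda}$ and average over the signs. This yields $\sum t_\lambda^2\le\omega(\sum t_\lambda^2)^{1/2}$, that is, $\sum t_\lambda^2\le\omega^2$. Next, let $u$ in (7) be a centered Gaussian vector with covariance $\Gamma$. Since $\mathbb E\|u_\lambda\|^4\le3t_\lambda^2$, taking expectations gives $\operatorname{tr}\Gamma^2\le\sqrt3\,\omega^2$.

The sum inside the absolute value in $\widehat B_{\ell j}$ has mean $B_{\ell j}^2$. By the independence of the two blocks and (7), its variance is at most $2\omega B_{\ell j}^2+\sqrt3\,\omega^2$. For $y\ge0$,

$$\big||x|^{1/2}-y\big|\le\min\big(|x-y^2|^{1/2},\,|x-y^2|/y\big).$$

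Use the first term if $B_{\ell j}^2\le\omega$, and the second otherwise. We get $\mathbb E|\widehat B_{\ell j}-B_{\ell j}|\le C\omega^{1/2}$. Hence

$$\mathbb E|\widehat B-B|\le Cm^{-1/2}\sum_{j_0<j\le j_1}2^{j(p/4-a)}\le Cr_m.\qquad\square$$

The last lemma is an elementary form of the mixture bound of Robins et al. (2009). We write $H$ for the Hellinger distance, which dominates the total variation distance.

**Lemma 5.** *Let $P_\sigma,P'_\sigma$, for $\sigma\in\{-1,1\}^J$, be laws on a space divided into cells $E_0,\dots,E_J$. Assume that all these laws coincide on $E_0$ and that, for each $i\ge1$:*

- *they all give $E_i$ the same probability, which is at most $\pi$;*
- *their conditional laws on $E_i$ depend only on $\sigma_i$, and the average over $\sigma_i$ is the same in the two families;*
- *for each $\sigma_i$, the two conditional laws satisfy $H^2\le\eta$.*

*Then the uniform mixtures of the $P_\sigma^{\otimes n}$ and of the $(P'_\sigma)^{\otimes n}$ satisfy $H^2\le n^2\pi\eta$.*

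*Proof.* The cell labels of the observations have the same law under both mixtures. Given these labels, both mixtures are products over the cells. The factors coincide for $E_0$ and for the cells containing at most one observation. For a cell with $k\ge2$ observations, they satisfy $H^2\le k\eta$, because $H^2$ is convex and is subadditive on products. It remains to note that the expected number of observations sharing one of $E_1,\dots,E_J$ with another observation is at most $n^2\pi$. $\square$

### 5.2. PROOF OF PROPOSITION 1

At each point, $\widetilde f$ is an average of $N$ independent bounded variables. For $q\ge2$, $u\le a$ and $qu<p$, Lemma 3(a) therefore gives

$$\mathbb E\|\delta\|_q^q\le C\big(N^{-q/2}+(m/N)^{-qu/p}\big)\le Cm^{-qu/(2a+p)}.$$

We use this with $(q,u)=(3,a)$, and with $q=5$ and $u=a(2a+p)/(2p)$. The latter choice satisfies $u\le a$ and $5u\le0.988\,p$. Together with Lemma 3(a), we obtain

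$$\mathbb E\|\delta\|_3^3\le Cm^{-3a/(2a+p)},\qquad\mathbb E\|\delta\|_5^2\le Cm^{-a/p},\qquad\|e\|_{5/2}\le Cm^{-a/p}.\tag{8}$$

Comparing exponents in the cases $a\le p/4$ and $a>p/4$ shows that

$$m^{-3a/(2a+p)}+m^{-2a/p}+m^{-2/3}\le Cr_m.\tag{9}$$

**(i)** Let $\overline\theta=\mathbb E(\widehat\theta\mid\widetilde f)$. In (3), replace successively $\mathbb P_m$ by $P$, then $I^3_\ell$, $I^2_\ell$ and $I^1_\ell$ by $S_\ell$.

The first change is a centered average of $m$ bounded independent variables. The second and third are sums of terms of the form treated in Lemma 3(d), with $F$ and $G$ bounded. Since $\mathbb E(\varepsilon^{(\ell)}\mid Z^{(\ell)})=0$, the $\ell$-th term of the last sum in (3) has then become

$$P\,T_\ell(S_\ell A,e_\ell)=P\,T_\ell(A,S_\ell^*e_\ell).$$

As $\|S_\ell^*e_\ell\|_3\le C$, Lemma 3(d) also covers the fourth change. Thus $\mathbb E(\|\widehat\theta-\overline\theta\|^4\mid\widetilde f)\le Cm^{-2}$.

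The variable $\widehat\theta$ is bounded and $\Lambda$ is a continuous polynomial. This proves (i), and Taylor's formula gives

$$\|\overline\Delta-\Delta\|\le C\|\overline\theta-\theta\|+C/m.\tag{10}$$

**(ii)** We have $R-(\delta-e)=\varepsilon+e$. By Taylor's formula, pointwise,

$$\overline A=\Psi(\varepsilon)+O\big(\|e\|+\|\delta\|^2\big).\tag{11}$$

Average the first three terms in the bracket of (3) over the Poisson samples. As $\widehat\delta_1$ and $\widehat\delta_2$ are independent, the result is

$$\Phi(\varepsilon+e)+O(\|\delta-e\|^3)=\Phi(\varepsilon)+\sum_\ell T_\ell(\Psi(\varepsilon),e_\ell)+O\big(\|e\|^2+\|\delta\|^3\big).$$

By (11) and $\|e\|\|\delta\|^2\le\|e\|^3+\|\delta\|^3$, we may replace $\Psi(\varepsilon)$ by $\overline A$ in this expression. Therefore

$$\overline\theta-\theta=\sum_{\ell=1}^dP\,T_\ell\big(\overline A-S_\ell\overline A,\;f_\ell-S_\ell f_\ell\big)+O\big(\|e\|_2^2+\|\delta\|_3^3\big).\tag{12}$$

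By (8) and (9), the remainder has expected norm at most $Cr_m$. By Lemma 3(a), the sum has norm at most $C\|e\|_1\le Cm^{-\min(s/p,\,2/3)}$. With (10), this proves (ii).

**(iii)** Let $f_{\ell j}$ be the piecewise Taylor polynomial of $f_\ell$ on $\mathcal Q_j$, so that $\sup\|f_\ell-f_{\ell j}\|\le C2^{-ja}$. In the second argument of $T_\ell$ in (12), insert

$$f_\ell=f_{\ell j_0}+\sum_{j_0<j\le j_1}(f_{\ell j}-f_{\ell,j-1})+(f_\ell-f_{\ell j_1}).$$

By Lemma 3(c) with $q=1$, the first term contributes at most $C2^{j_0p}/m\le Cm^{-2/3}$. The last one contributes at most $C2^{-j_1a}\le Cm^{-2a/p}$.

Write $f_{\ell j}-f_{\ell,j-1}=\sum_\lambda u_\lambda\chi_{j\lambda}$, where $\sum\|u_\lambda\|^2\le C2^{-2ja}$. Its contribution is $\sum_\lambda T_\ell(\nu_\ell(\chi_{j\lambda}),u_\lambda)$. By the Cauchy-Schwarz inequality, this has norm at most $C2^{-ja}B_{\ell j}$.

So the sum in (12) has norm at most $C(B+r_m)$. Lemma 4 and (10) give (iii).

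**(iv)** By transitivity, all ancestors of $\ell$ are parents of $\ell$. This has two consequences.

- The noises of the parents of $\ell$ form a function of $Z^{(\ell)}$ which belongs to $C^s(C)$.
- The parents are functions of these noises. Under $\mathscr H_0$, the other noises are therefore independent of $Z^{(\ell)}$.

By Lemma 1 and the chain rule, $\Xi(z)=\mathbb E(\Psi(\varepsilon)\mid Z^{(\ell)}=z)$ thus has a version in $C^s(C)$.

Let $\overline\Xi$ be the conditional mean of $\overline A$ given $Z^{(\ell)}$, with $\widetilde f$ fixed. By (11),

$$\|\overline\Xi-\Xi\|_{5/2}\le C\big(\|e\|_{5/2}+\|\delta\|_5^2\big).$$

Apply Lemma 3(a) to $\Xi$ and Lemma 3(b) to $\overline\Xi-\Xi$. With (8), we get

$$\mathbb E\|\overline\Xi-S_\ell\overline\Xi\|_{9/4}\le Cm^{-a/p}.$$

Now $B_{\ell j}$ is the supremum of $P\langle\overline\Xi-S_\ell\overline\Xi,\,g-S_\ell g\rangle$ over the $\mathcal F$-valued functions $g$ of Lemma 3(c). Hölder's inequality and that lemma, with $q=9/5$, give

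$$\mathbb EB\le Cm^{-a/p}\sum_{j\ge0}2^{-ja}\min(1,2^{jp}/m)^{5/9}\le Cm^{-2a/p},$$

because $0<a<5p/9$. Lemma 4 and (9) complete the proof. $\square$

### 5.3. PROOF OF THEOREM 1

Consider any sequence $P_n\in\mathcal P$. Given $\widetilde f$ and $\widehat u$, the $\xi_i$ are independent and identically distributed, with mean $\langle\widehat u,\overline\Delta\rangle$. By Proposition 1(i), their variance $\sigma^2$ satisfies

$$(m\log^2n)^{-1}\le\sigma^2\le C/m,$$

and their fourth central moment is at most $Cm^{-2}$. Their kurtosis is thus at most $C\log^4n=o(b)$. Lyapunov's theorem and Chebyshev's inequality give

$$\frac{\widehat\sigma}\sigma\stackrel{P}{\longrightarrow}1,\qquad\frac{\sqrt b\,\big(\overline\xi-\langle\widehat u,\overline\Delta\rangle\big)}{\widehat\sigma}\stackrel{\mathscr D}{\longrightarrow}\mathcal N(0,1).\tag{13}$$

Use Proposition 1(iii) if $\mathcal G$ is transitive, and Proposition 1(ii) otherwise. For some $t>0$, we obtain

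$$\|\overline\Delta-\Delta\|\le C\widehat B_{\mathcal G}+O_P(m^{-1/2-t}).\tag{14}$$

Suppose that $P_n\in\mathcal P_0$. By Proposition 1(iv) and (14), $\widehat B_{\mathcal G}$ and $\|\overline\Delta\|$ are $O_P(m^{-1/2-t})$ for some $t>0$. After multiplication by $\sqrt b/\widehat\sigma$ they still tend to zero in probability. So (13) gives the normal limit. The sequence being arbitrary, the convergence is uniform.

For a general sequence,

$$\langle\widehat u,\overline\Delta\rangle\ge\|\overline\Delta\|-2\|\widetilde\Delta-\overline\Delta\|=\|\overline\Delta\|-O_P(n^{-1/2}).$$

With (13) and (14), this gives $\overline\xi+\widehat B_{\mathcal G}\ge c\rho(P_n)-O_P(n^{-1/2})$. Since $\sqrt b/\widehat\sigma\ge c\sqrt n$ with probability tending to one, (ii) follows. $\square$

### 5.4. PROOFS OF THEOREMS 2 AND 3

**Upper bounds.** Take $b=1$, so that $m\asymp n$. For a transitive graph, put $t_n=n^{-1/2}+r_m$. Proposition 1 shows that $\mathbb E(\|\widehat\Delta_1\|+\widehat B)\le Ct_n$ on $\mathcal P_0$. On all of $\mathcal P$, it shows that

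$$\rho(P)\le C\big(\|\widehat\Delta_1\|+\widehat B\big)+W',\qquad W'\ge0,\quad\mathbb EW'\le Ct_n.$$

Reject when $\|\widehat\Delta_1\|+\widehat B>C_1t_n$. By Markov's inequality, the level is at most $\alpha$ for $C_1$ large. The power is then at least $1-\beta$ when $\rho(P)\ge C_2t_n$, for $C_2$ large.

For an arbitrary graph, parts (i) and (ii) of Proposition 1 give

$$\mathbb E\|\widehat\Delta_1-\Delta\|\le C\big(n^{-1/2}+n^{-s/p}\big),\tag{15}$$

and the same argument applies to $\|\widehat\Delta_1\|$.

**Notation for the lower bounds.** Fix a first coordinate in each $\mathcal X_\ell$. Let $P_0$ be the law under which all the $X^{(\ell)}$ are independent, with the following marginals. A variable with children is uniform on its cube. A variable without children has a uniform first coordinate on $\mathbb I$, and its other coordinates are zero. All our laws are obtained by modifying a few coordinates of $P_0$, the others remaining independent of everything else.

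For unit vectors $g_\ell\in\mathcal H_\ell$,

$$\rho(P)\ge\Big|\mathbb E\prod_\ell g_\ell(\varepsilon^{(\ell)})-\prod_\ell\mathbb Eg_\ell(\varepsilon^{(\ell)})\Big|.\tag{16}$$

We use kernel sections and the unit vector $g^*(x)=x_1e^{-\|x\|^2/2}$. We take $g_\ell=K_\ell(0,\cdot)$ unless stated otherwise, so that the coordinates which play no role contribute a positive constant factor. Put $F(y)=ye^{-y^2/2}$.

Let $\gamma\neq0$ be a smooth function with compact support in the open unit cube, such that $|\gamma|\le1/2$ and $\gamma$ is orthogonal to the polynomials of degree at most $\lceil s\rceil$. Given disjoint cubes $Q$ of side $h$, let $\gamma_Q$ be $\gamma$ translated and dilated to $Q$, with the same height. For signs $\sigma_Q$, put $\gamma_\sigma=\sum_Q\sigma_Q\gamma_Q$. We always take $1/h$ to be a multiple of 16.

If a mixture of null laws and a mixture of alternatives are at total variation distance less than $1-\alpha-\beta$, no test has both the required level and the required power.

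**The bound $n^{-1/2}$.** Choose a node whose vector of parents $Z$ has dimension $p$, and let $Y$ be the first coordinate of this node. Give $Y$ the conditional density $1+\tau z_1y$ on $\mathbb I$. For small $\tau$, this law belongs to $\mathcal P$ and is at squared Hellinger distance at most $C\tau^2$ from $P_0$. Using $g^*$ at the nodes of $Y$ and of $Z_1$, (16) gives $\rho\ge c\tau$. Take $\tau$ to be a small multiple of $n^{-1/2}$.

**The bound $n^{-2s/p}$.** With the same node, let the cubes tile $\{z\in\mathbb I^p:z_1\le0\}$. Define $P_{\sigma,\tau}$ by giving $Y$ the conditional density

$$1+\gamma_\sigma(z)\big(y^2-\tfrac1{12}+12\tau y\big),\qquad y\in\mathbb I.\tag{17}$$

The regression function of $Y$ is $\tau\gamma_\sigma$, and all the other regression functions vanish. So $P_{\sigma,\tau}\in\mathcal P$ for $\tau=c_0h^s$, with $c_0$ small and fixed. Since $F$ is odd, Taylor's formula gives

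$$\mathbb E\big(F(Y-\tau\gamma_\sigma(Z))\mid Z\big)=c_1\tau\gamma_\sigma(Z)+c_2\tau\gamma_\sigma(Z)^2+O(\tau^2),$$

where $c_1$ is a real constant and

$$c_2=-\int_{\mathbb I}F'(y)\big(y^2-\tfrac1{12}\big)\,dy.$$

We have $c_2>0$, because $F'$ is a strictly decreasing function of $y^2$ on $\mathbb I$.

Let $g(z)=e^{-\|z-z_0\|^2/2}$, with $z_0=(-1/2,0,\dots,0)$. This is a product of kernel sections over the parents, and it is strictly decreasing in $z_1$. As $h\to0$, uniformly in $\sigma$, we have $\mathrm{Cov}(g(Z),\gamma_\sigma(Z))\to0$ and

$$\mathrm{Cov}\big(g(Z),\gamma_\sigma(Z)^2\big)\longrightarrow\int\gamma^2\cdot\int_{z_1\le0}\big(g(z)-\mathbb Eg(Z)\big)\,dz>0.$$

The parents are independent. So (16), with $g$ on the parents and $g^*$ at the node of $Y$, gives for small $h$

$$\rho(P_{\sigma,\tau})\ge c\tau\quad\text{for all }\sigma.\tag{18}$$

Apply Lemma 5 to the family $P_{\sigma,\tau}$ and the constant family $P_0$, with the cells $\{Z\in Q\}$. It gives $H^2\le2n^2h^p$. Taking $h$ to be a small multiple of $n^{-2/p}$ proves the bound. This completes the proof of Theorem 2.

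**The bound for a missing edge.** Let $\ell_1\to\ell_2\to\ell_3$ be as in Theorem 3. Write $V$ and $Y$ for the first coordinates of $X^{(\ell_1)}$ and $X^{(\ell_3)}$, and put $Z=X^{(\ell_2)}$.

Let $V$ be uniform on $\{1/6\le|v|\le1/2\}$, and $\xi=\operatorname{sign}V$. Let the cubes tile $[-1/16,1/16]\times\mathbb I^{p'-1}$, and put $w=(1/8,0,\dots,0)$. Set

$$Z=\xi w+U,$$

where $U$ is independent of $V$ and has density $\frac43(1+\gamma_\sigma)$ on $[-3/8,3/8]\times\mathbb I^{p'-1}$. The variable $U$ is centered, and $\xi w$ extends to a smooth function of $V\in\mathbb I$.

Put $G=\gamma_\sigma(Z-w)$. Let $U'$ be an independent variable with density $\phi(y)=4\cos^2(2\pi y)$ on $[-1/4,1/4]$. With $\tau=c_0h^s$, define

$$P_\sigma:\quad Y=\tau G+U',\qquad\qquad P'_\sigma:\quad Y=\tau\zeta|G|+U'.$$

Here $\zeta$ is a random sign whose mean, given $(V,Z,U')$, is $|G|\mathbf 1_{\{\xi=1\}}$.

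The law $P_\sigma$ belongs to $\mathcal P_0$. Under $P'_\sigma$, we have $\mathbb E(Y\mid V,Z)=\tau G^2\mathbf 1_{\{\xi=1\}}$. Where $G\ne0$, the probability of $\xi=1$ given $Z$ is $(1+G)/(2+G)$. As $\ell_1$ is not a parent of $\ell_3$, the regression function of $Y$ is therefore

$$f^*=\tau G^2\,\frac{1+G}{2+G}.$$

It belongs to $C^s(M)$ for $c_0$ small, so $P'_\sigma\in\mathcal P$. Moreover,

$$\xi\,\big(\mathbb E(Y\mid V,Z)-f^*\big)\ge\tau G^2/3,$$

$$\mathbb E\big(F(Y-f^*)\mid V,Z\big)=\big(\mathbb E(Y\mid V,Z)-f^*\big)\int F'\phi+O(\tau^2).$$

Use $g^*$ at the nodes $\ell_1$ and $\ell_3$ in (16). We have $\mathbb EF(V)=0$, $\xi F(V)\ge c$, $\int F'\phi>0$ and $\mathbb EG^2\ge c$. Hence $\rho(P'_\sigma)\ge c\tau$ for small $h$.

It remains to check the conditions of Lemma 5 for the cells

$$E_Q=\{Z\in Q+w\}\cup\{\xi=-1,\ Z\in Q-w\}.$$

Outside these cells all the laws coincide. The probability of $E_Q$ is at most $Ch^{p'}$, and it does not depend on $\sigma$ because $\int\gamma=0$. On $E_Q$ the laws depend only on $\sigma_Q$. Up to a common factor, the density averaged over $\sigma_Q$ is, in both families:

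- $\frac12\sum_\pm(1\pm|G|)\,\phi(y\mp\tau|G|)$ on $\{\xi=1,\ Z\in Q+w\}$;
- $\frac12\sum_\pm\phi(y\mp\tau|G|)$ on $\{\xi=-1,\ Z\in Q+w\}$;
- $\phi(y)$ on $\{\xi=-1,\ Z\in Q-w\}$.

For fixed $\sigma$, the pair $(V,Z)$ has the same law in both families. The conditional laws of $Y$ are mixtures of translates of $\phi$ by at most $\tau$, and $\sqrt\phi$ is Lipschitz. So we may take $\eta=C\tau^2$.

Lemma 5 gives $H^2\le Cn^2h^{p'+2s}$. Taking $h$ to be a small multiple of $n^{-2/(2s+p')}$ proves the bound. The statement on chains follows, since $2s/(2s+p)<1/2$ exactly when $s<p/2$. $\square$

### 5.5. PROOF OF PROPOSITION 2

The upper bound follows from (15). For the lower bound, compare the families $P_{\sigma,\tau}$ and $P_{\sigma,0}$ defined by (17).

Under $P_{\sigma,0}$ we have $\varepsilon=X$, and the marginals are those of $P_0$. Hence $\Delta$ is a tensor product of bounded factors with

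$$\int e^{-\|z-\cdot\|^2/2}\,\gamma_\sigma(z)\,dz.$$

By Taylor's formula and the vanishing moments of $\gamma$, this last factor has norm $O(h^{s+1})$. So $\rho(P_{\sigma,0})=o(\tau)$ uniformly in $\sigma$, while $\rho(P_{\sigma,\tau})\ge c\tau$ by (18).

The densities (17) are bounded away from zero, and their average over $\sigma$ is 1. Lemma 5 therefore applies with $\pi=h^p$ and $\eta=C\tau^2$. If $h$ is a small multiple of $n^{-2/(2s+p)}$, the two mixtures are at total variation distance at most $1/2$. Every estimator then makes an error of at least $c\tau/4$, with probability at least $1/4$, under one of these laws. Since $\tau\asymp n^{-2s/(2s+p)}$, the proof is complete. $\square$
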